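# Additive Censored Regression Quantiles Beyond the End of Follow-up: Identification, Dimension-Free Stability and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an additive conditional quantile function of $p$ covariates when follow-up ends at a known time, constant or additive in the covariates. The quantile may then be unobservable for most of the population. Only one quantile level is modelled, and the errors need only satisfy upper and lower density bounds. For a design with full support, the function is identified exactly on the smallest product set containing the region where it is observable. Our main result is an inequality, valid for all additive functions and with an absolute constant, that bounds errors in the components by the error in the censored quantile function.

Suppose the censoring weights are known or estimated accurately enough. The components can then be estimated, away from the edge of the identified set, at the minimax rate of uncensored sparse additive regression, with constants free of the dimension. This holds for design densities bounded above and below and for Gaussian copulas with bounded spectrum. For the former designs, with $p$ fixed and smoothness $s>1$, we also construct a confidence band. Under two shape conditions its length is optimal, up to logarithms, at every identified point. For components with positive slope the best rate falls from $n^{-s/(2s+1)}$ in the interior to $n^{-s/(2s+p)}$ at the edge. The procedures are not computationally efficient.

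*Key words:* Additive models; Censored data; Extrapolation; Minimax rates; Quantile regression.

## 1 Introduction

The case for quantile methods in censored regression goes back to Powell (1984, 1986). If follow-up ends at time $\pi$, the data determine the conditional quantile $Q(\mathbf x)$ only where $Q(\mathbf x)\le\pi$. When $Q$ is linear, its values on that region determine it everywhere, subject to a rank condition. Covariate effects can thus be learned for units whose quantile is never seen, without a model for the errors. Honoré, Khan and Powell (2002) extended this to random censoring.

How much of this survives without linearity? An unrestricted $Q$ is not identified where it exceeds $\pi$, and the known nonparametric ways of crossing the censoring point restrict the errors instead. Lewbel and Linton (2002) take them independent of the covariates, and Chen, Dahl and Khan (2005) assume a location-scale form. Chen and Khan (2001) keep a quantile restriction, in a partially linear model.

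The additive model is the natural candidate for a nonparametric version of Powell's theory. Without censoring it can be estimated at a one-dimensional rate (Stone, 1985; Horowitz and Lee, 2005), and its minimax rate under sparsity is known (Raskutti, Wainwright and Yu, 2012). Kong, Linton and Xia (2011) introduced censoring into additive quantile regression, as an application of their global Bahadur representation; see Debbarh and Viallon (2006) for means. The inverse probability weights of Kong, Linton and Xia have conditional mean one only if the response never outlasts follow-up. Their marginal integration also needs $Q$ to be observable on the whole design region. We treat the opposite situation, in which the observable region is unknown and may hold a small part of the population.

That region can have exponentially many connected pieces, and conditioning on it makes the covariates dependent. An infinite-dimensional rank condition on it would be hard to check. Even in the high-dimensional linear model, a condition of this kind has been assumed (Müller and van de Geer, 2016). We show that for additive models it follows from the form of the region.

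Theorem 4.1 gives the identified set. Its proof is elementary, but uses covariate values that are exponentially rare in $p$. Theorem 4.2 is a stability inequality with no dependence on $p$ or on the shape of $Q$. Theorem 4.3 uses it, for two classes of designs and with accurate censoring weights, to recover the components at the uncensored minimax rate inside the identified set. Theorem 4.4 gives, in fixed dimension and under shape conditions, the rate at each identified point up to logarithms. It shows that the curse of dimensionality returns at the edge.

Several ideas come from elsewhere. Extrapolation of additive functions to a Cartesian product appears in Lachapelle et al. (2023). Dong and Ma (2023) bound its error, without censoring, for Gaussian designs or in terms of a spectral quantity of the design. Our inequality combines the coordinate swaps that define knockoffs (Candès et al., 2018) with a property of threshold functions known as 2-asummability (Elgot, 1961). The min-max estimator follows Audibert and Catoni (2011) and Baraud, Birgé and Sart (2017). The band inverts sign tests as in Dümbgen and Johns (2004), and the edge rates resemble those for degenerate designs in Gaïffas (2005).

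## 2 The model and estimation method

Let $(Y_i^*,C_i,\mathbf X_i)$, $i\le n$, be independent copies of $(Y^*,C,\mathbf X)$, where $\mathbf X\in[0,1]^p$, $p\ge2$, and
$$Y^*=Q(\mathbf X)+\varepsilon,\qquad Q(\mathbf x)=\mu+\sum_{j=1}^pQ_j(x_j),\qquad P(\varepsilon\le0\mid \mathbf X)=\tau\in(0,1).\tag{1}$$
We observe $\mathbf X_i$, $Y_i=Y_i^*\wedge C_i$ and $d_i=1\{Y_i^*\le C_i\}$.

Follow-up ends at $\pi(\mathbf X)$, where $\pi$ is known and additive. This covers top-coding, and a closing date minus an entry date. It also covers a random censoring time recorded for every unit, which can be treated as one more covariate. Subtracting $\pi$ from $Y^*$, $C$ and $Q$, **we take $\pi=0$ from now on**.

Let $F(t|\mathbf x)=P(Y^*\le t\mid\mathbf x)$ and $G(t|\mathbf x)=P(C\ge t\mid \mathbf x)$. We use the weights of Bang and Tsiatis (2002):
$$I_i(t)=\frac{d_i\,1\{Y_i\le t\}}{G(Y_i|\mathbf X_i)},\qquad E\{I_i(t)\mid\mathbf X_i\}=F(t\wedge0\,|\,\mathbf X_i).\tag{2}$$
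Here $0/0=0$, and the second identity holds under [A2] below. Let $\hat G$ be any estimator of $G$ with values in $[g_0,1]$ for $t\le 0$, where $g_0$ is as in [A2]. Define $\hat I_i$ accordingly, and put
$$\zeta_n=\max_{i:\,d_i=1}\big|1/\hat G(Y_i|\mathbf X_i)-1/G(Y_i|\mathbf X_i)\big| .$$
If $G$ is known, as it is under fixed or recorded censoring, then $\zeta_n=0$. Otherwise $\hat G$ may be a Kaplan–Meier estimator or its local version.

For functions $g,g'$, let $\psi_{g,g'}$ be $g\wedge0-g'\wedge0$ clipped to $[-1,1]$. With $f_0$ and a finite set $\mathcal N$ of additive functions specified in Section 3, define
$$\hat Q=\arg\min_{g\in\mathcal N}\max_{g'\in\mathcal N}M_n(g,g'),\tag{3}$$
$$M_n(g,g')=\frac1n\sum_{i=1}^n\Big[\{\hat I_i(g(\mathbf X_i))-\tau\}\psi_{g,g'}(\mathbf X_i)-\frac{f_0}2\psi^2_{g,g'}(\mathbf X_i)\Big].$$
This estimator needs no knowledge of the observable region. The band of Theorem 4.4 refines it by two rounds of sign tests, described in the Appendix.

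## 3 Notations and Assumptions

Write $a_\pm=\max(\pm a,0)$, and $|B|$ for Lebesgue measure. Let $s=\ell+\alpha$, with $\ell\ge0$ an integer and $0<\alpha\le1$. The ball $\mathrm{H\ddot ol}(s,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose $\ell$th derivative is $\alpha$-Hölder with constant $L$.

**[A1]** Given $\mathbf X$, the error $\varepsilon$ has a density that is at most $f_1$ everywhere and at least $f_0>0$ on $[-1,1]$. We take $f_1\ge1$.

**[A2]** $C$ and $Y^*$ are independent given $\mathbf X$, $C\le0$, and $P(C=0\mid\mathbf X)\ge g_0>0$.

**[A3]** At most $k$ components are nonzero, where $1\le k\le p$. Each lies in $\mathrm{H\ddot ol}(s,L)$ with $L\ge1$, and $|\mu|\le k(L+2)$.

**[A4]** One of the following holds.

- (a) $\mathbf X$ has a density with values in $[1/\Lambda,\Lambda]$.
- (b) $X_j=\Phi(Z_j)$, where $\mathbf Z\sim N(0,\Sigma)$ and $\Sigma$ is a correlation matrix with eigenvalues in $[1/\Lambda,\Lambda]$.

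**Remark.** The error law need not be continuous in $\mathbf x$, and the other quantiles need not be additive. The interval $[-1,1]$ only fixes the unit of measurement.

Let $\delta=n^{-s/(2s+1)}$. The set $\mathcal N$ consists of all sums of an intercept in $\delta\mathbb Z\cap[-k(L+4),k(L+4)]$ and at most $k$ components. The components come from a fixed minimal sup-norm $\delta$-net of $\mathrm{H\ddot ol}(s,L)$, contained in that ball. Put
$$\gamma_n^2=kn^{-2s/(2s+1)}+\frac{k\log(ep/k)}n,\qquad r_n=\Big(\frac{\log n}n\Big)^{s/(2s+1)}.$$

For continuous $Q$, define its minimum and its *profiles* by
$$m=\min Q,\qquad q_j(t)=\min\{Q(\mathbf x):x_j=t\}.$$
Then $q_j-Q_j$ is constant, and
$$Q(\mathbf x)=\sum_jq_j(x_j)-(p-1)m=q_j(x_j)+R_j(\mathbf x_{-j}),\qquad R_j=\sum_{l\ne j}\{q_l(x_l)-m\}\ge0.\tag{4}$$
The smallest product set containing $\{Q\le0\}$ is
$$\mathcal H=\{\mathbf x:q_j(x_j)\le0\text{ for all }j\}.$$
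By its *edge* we mean the points of $\mathcal H$ where some $q_j(x_j)=0$.

The letters $K$ and $c$ denote positive constants depending only on $\tau,s,L,f_0,f_1,g_0,\Lambda$. **They do not depend on $p$ or $k$**, except in Theorem 4.4, its proof and Section 5.2.

The lower bounds use *normal errors*. This means that $\varepsilon\sim N(-\Phi^{-1}(\tau),1)$ independently of $\mathbf X$, and that $f_0$ is at most the minimum of this density on $[-2,2]$.

## 4 Identification, stability and convergence rates

**Theorem 4.1.** *Consider the models (1) in which $Q$ is continuous, $\mathbf X$ has support $[0,1]^p$, and [A1]–[A2] hold for some constants. The law of $(\mathbf X,Y,d)$ determines $Q(\mathbf x)$ if and only if $\mathbf x\in\mathcal H$.*

For example, $Q=\sum_jx_j-1$ is observable on a simplex of volume $1/p!$ and identified on the whole cube.

For $A\subset\{1,\dots,p\}$, let $\mathbf X^A$ have coordinates $X_j'$ for $j\in A$ and $X_j$ otherwise. Call $\mathbf X'$ a *swap copy* of $\mathbf X$ if every $\mathbf X^A$ has the law of $\mathbf X$. Any knockoff copy qualifies. So does an independent copy, when the coordinates are independent.

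**Theorem 4.2.** *Let $\mathbf X$ have any law, and let $\mathbf X'$ be a swap copy. Let $Q$ and $g=\sum_jg_j$ be any measurable additive functions, and put $D_j=g_j(X_j)-g_j(X_j')$.*

*(i) For every sublevel set $S=\{Q\le t\}$,*
$$E\Big[1_S(\mathbf X)1_S(\mathbf X')\sum_{j}D_j^2\Big]\le32\,E\big[1_S(\mathbf X)g^2(\mathbf X)\big].\tag{5}$$

*(ii) For every $b\in(0,\infty]$,*
$$E\min\Big\{\sum_jD_j^2,\ Q_-^2(\mathbf X),\ Q_-^2(\mathbf X'),\ b^2\Big\}\le128\,E\min\big\{[(Q+g)\wedge0-Q\wedge0]^2(\mathbf X),\ b^2\big\}.\tag{6}$$

*(iii) If the coordinates of $\mathbf X$ are independent, the $g_j(X_j)$ are square integrable, and $\kappa=P(\mathbf X\in S)>0$, then*
$$\operatorname{Var}\{g(\mathbf X)\mid\mathbf X\in S\}\ge\frac\kappa{16}\sum_j\operatorname{Var}\{g_j(X_j)\mid\mathbf X\in S\}.\tag{7}$$
*For no $\kappa\in(0,1)$ can $\kappa/16$ be replaced by a number larger than $1-\sqrt{1-\kappa}\le\kappa$.*

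**Remark.** Inequality (7) is a nonparametric form of Powell's rank condition, and it holds automatically. Inequality (6) is global: $Q+g$ need not be near $Q$ or have the same observable region. For $p=2$ and finite supports, (7) is a spectral gap bound for Ferrers graphs, which can also be deduced from the spanning tree formula of Ehrenborg and van Willigenburg (2004). The point here is that nothing is lost as $p$ grows.

For $0<w\le1/2$, let
$$H_j(w)=\big\{t\in[0,1]:P\{Q(\mathbf X)\le-w\mid X_j=t\}\ge w\big\},$$
intersected with $[w,1-w]$ under [A4](b), and let $H(w)=\prod_jH_j(w)$. As $w\downarrow0$, the sets $H_j(w)$ exhaust $\{t\in(0,1):q_j(t)<0\}$. Components are defined only up to constants. We therefore put $\Delta_j=\hat Q_j-Q_j$ and use the loss
$$\mathcal L(w)=\sum_{j=1}^p\int_{H_j(w)}\int_{H_j(w)}\{\Delta_j(t)-\Delta_j(t')\}^2\,dt\,dt' .$$

**Theorem 4.3.** *Assume [A1]–[A4].*

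*(i) With probability at least $1-\exp(-n\gamma_n^2)$, for all $w\in(0,1/2]$,*
$$\min\{\mathcal L(w),1\}\le Kw^{-K}(\gamma_n^2+\zeta_n^2).\tag{8}$$

*(ii) Under [A4](a), on the same event, the right side of (8) also bounds $\int_{H(w)}\min\{(\hat Q-Q)^2,1\}$. If $H(w)=[0,1]^p$, it bounds $\min\{\int(\hat Q-Q)^2,1\}$.*

*(iii) Let $\gamma_n\le1$, with uniform design and normal errors. For every estimator there is a $Q$ satisfying [A3], with $H(w)=[0,1]^p$, for which $\mathcal L(w)\ge c\gamma_n^2$ with probability at least $c$.*

The bound (8) deteriorates as $w\to0$. To describe what happens near the edge, let
$$W_j(y)=|\{\mathbf x_{-j}:R_j(\mathbf x_{-j})\le y\}|,$$
and for $\mathbf x\in\mathcal H$ define
$$h_j(t;N)=\min\big\{h>0:Nh^{2s+1}W_j(|q_j(t)|+h)\ge1\big\},\qquad\rho(\mathbf x;N)=\max_jh_j(x_j;N)^s.\tag{9}$$
The following shape conditions are needed for the length of the band, but not for its coverage.

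**[A5]** There is $c_0\in(0,1]$ such that, for each $j$:

- (a) $W_j(y)\ge c_0W_j(2y)$ for all $y>0$;
- (b) if $q_j(t)\le0$ and $0<h\le c_0$, some $t'$ with $|t'-t|\le h$ has $q_j(t')\le-c_0h$.

**Theorem 4.4.** *Fix $p=k$, $s>1$ and $\eta\in(0,1]$. Assume [A1]–[A3], [A4](a) and $m\le-\eta$. Constants may now depend on $p$ and $\eta$, and in (ii)–(iii) on $c_0$. There are intervals $\mathcal I(\mathbf x)$, computed from the data, such that for $n\ge K$ statements (i) and (ii) hold with probability at least $1-K/n-P(\zeta_n>r_n)$. Here $\zeta_n$ is the largest weight error in the three subsamples used.*

*(i) $Q(\mathbf x)\in\mathcal I(\mathbf x)$ for all $\mathbf x\in[0,1]^p$.*

*(ii) Under [A5], $|\mathcal I(\mathbf x)|\le K\rho(\mathbf x;n/\log n)$ for all $\mathbf x\in\mathcal H$.*

*(iii) Conversely, let $Q$ satisfy [A5] and have components in $\mathrm{H\ddot ol}(s,L/2)$, and let the errors be normal. For $n\ge K$ and each $\mathbf x\in\mathcal H$ there is a second model, satisfying [A1]–[A3] with the same design and censoring, whose quantile function $Q'$ satisfies*
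$$Q'\le Q,\qquad Q(\mathbf x)-Q'(\mathbf x)\ge c\rho(\mathbf x;n).$$
*The two laws of the sample are within total variation distance $1/10$.*

**Remark.** By (iii), no estimator has error $o(\rho(\mathbf x;n))$ in both models. Moreover, any interval with coverage $0.9$ over the class has length at least $c\rho(\mathbf x;n)$ with probability at least $0.7$ *at the given $Q$*. The band thus adapts, up to logarithms, to the unknown location of the edge and to the unknown $W_j$.

## 5 Applications

### 5.1 Many covariates and heavy censoring

When many components are active, the whole function can be recovered from any fixed observable fraction of the population.

**Corollary 5.1.** *Assume [A1]–[A3] and [A4](a). Suppose $P\{Q(\mathbf X)\le0\}\ge\kappa$ and $Q(\mathbf X)$ has standard deviation at least $K/\kappa$. Then $\mathcal H=[0,1]^p$, and with probability at least $1-\exp(-n\gamma_n^2)$,*
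$$\min\Big\{\int_{[0,1]^p}(\hat Q-Q)^2,\ 1\Big\}\le K\kappa^{-K}(\gamma_n^2+\zeta_n^2).$$

*Proof.* Let $\sigma$ be the standard deviation of $Q$ under the uniform law. It is comparable to that under the design. The Berry–Esseen theorem gives $|\{-2L-1<Q\le0\}|\le K/\sigma$, so $|\{Q\le-2L-1\}|\ge\kappa/(2\Lambda)$. Changing one coordinate changes $Q$ by at most $2L$. Hence $P\{Q(\mathbf X)\le-1\mid X_j=t\}\ge\kappa/(2\Lambda^3)$ for all $j$ and $t$. Apply Theorem 4.3(ii) with $w=\kappa/(2\Lambda^3)$. ∎

### 5.2 The curse of dimensionality at the edge

Suppose $W_j(y)\asymp y^a$ for small $y$ and all $j$, and write $y(\mathbf x)=\min_j|q_j(x_j)|$. Then (9) gives
$$\rho(\mathbf x;n)\asymp\min\Big[\{n\,y(\mathbf x)^a\}^{-s/(2s+1)},\ n^{-s/(2s+1+a)}\Big].\tag{10}$$
If each component is twice continuously differentiable with a unique, interior, nondegenerate minimum, then $a=(p-1)/2$. If the zeros of the profiles are also interior and simple, [A5] holds, and the effective dimension at the edge is $(p+1)/2$. Monotone components are worse.

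**Corollary 5.2.** *In the setting of Theorem 4.4, let $G$ be known and restrict the class to components with derivative at least $c_*>0$. Suppose it contains a model with normal errors, components in $\mathrm{H\ddot ol}(s,L/2)$ with derivative at least $2c_*$, and nonempty edge. Up to logarithmic factors, the following hold in probability.*

*(i) The minimax rate for $\sup_{\mathcal H}|\hat Q-Q|$ is $n^{-s/(2s+p)}$.*

*(ii) For $p\ge3$, the minimax rate for $\int_{\mathcal H}(\hat Q-Q)^2$ is $n^{-(2s+1)/(2s+p)}$. For $p=2$, the one-dimensional rate $n^{-2s/(2s+1)}$ is attained.*

*Proof.* Here $R_j\asymp\sum_{l\ne j}x_l$, so $a=p-1$ and [A5](a) holds. For [A5](b), take $t'=(t-h)_+$.

The midpoint of the band obeys (10) with $n/\log n$ in place of $n$. To bound its integrated squared error, change variables from $x_j$ to $y=|q_j(x_j)|$. The power $y^{-2s(p-1)/(2s+1)}$ is integrable at zero if $p=2$. If $p\ge3$, the integral is of order $h^{2s+1}$ with $h=(\log n/n)^{1/(2s+p)}$.

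For the lower bounds, apply Theorem 4.4(iii) at an edge point. Its proof subtracts a bump of width $h\asymp n^{-1/(2s+p)}$ and height $ch^s$ from one component. This keeps the derivative above $c_*$ for large $n$ and can only enlarge $\mathcal H$. The squared integral of the bump over $\mathcal H$ is at least $ch^{2s+1}$. ∎

The rate in (i) is that of an uncensored $p$-variate regression with no additive structure.

## 6 Discussion

Powell's extrapolation across the censoring point does not need linearity. Additivity of a single quantile suffices, and under the conditions above it costs nothing in rate until the edge of the identified set is approached. Inequality (5) applies more widely, to any additive regression observed only on units selected by an additive score.

Additivity of $\pi$ cannot simply be dropped. Take $p=2$ and $Q=0$, with $\pi=1$ on $[0,1/3]^2\cup[2/3,1]^2$ and $\pi=-1$ elsewhere. Let $u$ be small and equal to different constants on $[0,1/3]$ and $[2/3,1]$. Adding $u(x_1)-u(x_2)$ to $Q$ leaves $Q\wedge\pi$ unchanged, but alters $Q$ on the two off-diagonal squares. For general $\pi$, our upper bounds apply after artificial censoring at a known additive minorant.

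Several questions remain open. We have not found the best power of $w$ in (8), and under [A4](b) we recover the components only on trimmed ranges. The procedures use the constants of the model, and (3) searches an exponentially large set. Finally, if $G$ depends on many covariates in an unknown way, $\zeta_n$ may dominate our bounds.

## Appendix

We use the following facts.

**[F1]** The net of Section 3 has log-cardinality at most $K\delta^{-1/s}$ (Kolmogorov and Tikhomirov, 1959). Hence $\log\#\mathcal N\le Kn\gamma_n^2$.

**[F2]** If $\mathbf Z$ is Gaussian with correlation matrix $R$, then $\operatorname{Var}\sum_j\phi_j(Z_j)\le\lambda_{\max}(R)\sum_j\operatorname{Var}\phi_j(Z_j)$; see Guo and Zhang (2022). To check this, expand in Hermite polynomials and use $\lambda_{\max}I-R^{\circ r}=(\lambda_{\max}I-R)\circ R^{\circ(r-1)}\succeq0$.

**[F3]** If $\mathbf Z_1,\mathbf Z_2$ are jointly Gaussian with all canonical correlations at most $r<1$, then
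$$P(\mathbf Z_1\in B_1,\mathbf Z_2\in B_2)\ge\{P(\mathbf Z_1\in B_1)P(\mathbf Z_2\in B_2)\}^{1/(1-r)}.$$
This is the reverse hypercontractive inequality of Borell (1982), tensorized over the canonical pairs; see also Mossel et al. (2006).

**[F4]** Two decreasing events in independent real variables are positively correlated (Harris, 1960).

**[F5]** Suppose $Q(\mathbf x)>0$. At $\mathbf x$, multiply the positive values of $Y^*$ by $\theta\in[1/2,2]$ and leave the others alone. The observations do not change, and the quantile becomes $\theta Q(\mathbf x)$. By a change of variables, the new error density is at most twice the old supremum. If $\theta\ge1$, its infimum on $[-1,1]$ is at least half the old infimum on $[-1,1]$. If $\theta\le1$, it is at least the old infimum on $[-2,2]$.

**Proof of Theorem 4.1.** By [A2] and the product-limit formula, the observed law determines $F(t|\mathbf x)$ for $t\le0$ and almost all $\mathbf x$. By [A1] this determines $Q\wedge0$, and
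$$f_0\min(Q_+,1)\le\{\tau-F(0|\mathbf x)\}_+\le f_1Q_+ .$$
Suppose $Q'$ gives the same observed law. Then $Q'\wedge0=Q\wedge0$, and $\min(Q'_+,1)$ is at most a constant multiple of $Q_+$. These relations hold almost everywhere, hence everywhere by continuity. So $Q'=Q$ on $\{Q\le0\}$.

Let $\mathbf x\in\mathcal H$ and let $\mathbf x^0$ minimize $Q$. Let $\mathbf x^{j}$ be $\mathbf x^0$ with its $j$th coordinate replaced by $x_j$. All these points lie in $\{Q\le0\}$, because $Q(\mathbf x^j)=q_j(x_j)$. Every additive $g$ satisfies $g(\mathbf x)=\sum_jg(\mathbf x^j)-(p-1)g(\mathbf x^0)$. Hence $Q'(\mathbf x)=Q(\mathbf x)$.

If instead $q_j(x_j)>0$ for some $j$, choose a smooth $u$ with $0\le u\le(q_j)_+$ and $u(x_j)>0$. Where $u>0$, apply [F5] with $\theta=1+u/Q\in[1,2]$. This adds $u$ to $Q_j$ without changing the observed law. ∎

**Proof of Theorem 4.2.** Let $A$ be a uniformly random subset, independent of $(\mathbf X,\mathbf X')$. By additivity,
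$$Q(\mathbf X^A)+Q(\mathbf X^{A^c})=Q(\mathbf X)+Q(\mathbf X'),$$
and the same holds for $g$. Therefore
$$T:=g(\mathbf X^A)-g(\mathbf X^{A^c})=\sum_j\sigma_jD_j=2g(\mathbf X^A)-g(\mathbf X)-g(\mathbf X'),\tag{11}$$
where the $\sigma_j$ are independent random signs.

Let $\mathcal E=\{Q(\mathbf X^A)\le Q(\mathbf X^{A^c})\}$. On this event,
$$Q(\mathbf X^A)\le\max\{Q(\mathbf X),Q(\mathbf X')\}.\tag{12}$$
Replacing $A$ by $A^c$ preserves $|T|$, and $\mathcal E$ holds for at least one of the two. So for every $\phi\ge0$, which may depend on $(\mathbf X,\mathbf X')$,
$$E\{\phi(|T|)\mid\mathbf X,\mathbf X'\}\le2E\{\phi(|T|)1_{\mathcal E}\mid\mathbf X,\mathbf X'\}.\tag{13}$$

(i) Put $e=|g|1_S$. By (11) and (12),
$$1_S(\mathbf X)1_S(\mathbf X')1_{\mathcal E}|T|\le2e(\mathbf X^A)+e(\mathbf X)+e(\mathbf X').$$
All three arguments have the law of $\mathbf X$, so the right side has second moment at most $16Ee^2(\mathbf X)$. Since $E(T^2\mid\mathbf X,\mathbf X')=\sum_jD_j^2$, (13) gives (5).

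(ii) Now put
$$e=\min\{|(Q+g)\wedge0-Q\wedge0|,b\},\qquad\beta=\min\{Q_-(\mathbf X),Q_-(\mathbf X'),b\}.$$
Only the event $\beta>0$ contributes. At any point where $Q\le-\beta$ we have $\min(|g|,\beta)\le e$. On $\mathcal E$, this applies to $\mathbf X$, $\mathbf X'$ and $\mathbf X^A$, by (12). Thus
$$1_{\mathcal E}\min(|T|,\beta)\le2e(\mathbf X^A)+e(\mathbf X)+e(\mathbf X'),$$
and (13) gives $E\min(T^2,\beta^2)\le32Ee^2(\mathbf X)$.

Condition on $(\mathbf X,\mathbf X')$ and let $v=\sum_jD_j^2$, which we may take positive. Then $ET^2=v$ and $ET^4\le3v^2$. By Cauchy–Schwarz,
$$E\min(T^2,\beta^2)\ge E\frac{\beta^2T^2}{\beta^2+T^2}\ge\frac{\beta^2v^2}{\beta^2v+3v^2}\ge\frac14\min(v,\beta^2).$$
This proves (6).

(iii) Take an independent copy in (5), and centre $g$ at its conditional mean on $S$. The two sides become $2\kappa^2\sum_j\operatorname{Var}(g_j\mid S)$ and $32\kappa\operatorname{Var}(g\mid S)$.

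For sharpness, take $\mathbf X$ uniform, $g_j=1\{x_j>a\}$ for $j=1,2$, $Q=g=g_1+g_2$ and $S=\{Q\le1\}$. Then $\kappa=2a-a^2$, and
$$\operatorname{Var}(g\mid S)=\frac{2a(1-a)}{(2-a)^2},\qquad\operatorname{Var}(g_j\mid S)=\frac{1-a}{(2-a)^2}.$$
The ratio in (7) is $a=1-\sqrt{1-\kappa}$. ∎

**Lemma 6.1.** *Under [A1]–[A4], with probability at least $1-\exp(-n\gamma_n^2)$,*
$$\int\min\{(\hat Q\wedge0-Q\wedge0)^2,1\}\,dP_{\mathbf X}\le K(\gamma_n^2+\zeta_n^2).$$

**Proof.** Let $\Pi$ be the uniform law under [A4](a), and $P_{\mathbf X}$ under (b). Approximate each nonzero $Q_j$ within $\delta$ by a member of the net. Choose the intercept so that the total error has $\Pi$-mean at most $\delta$ in absolute value. By independence or [F2], this gives $g^\circ\in\mathcal N$ such that $e=|g^\circ-Q|$ satisfies $Ee^2\le Kk\delta^2\le K\gamma_n^2$.

Fix $g\in\mathcal N$, and put $\psi=\psi_{g,g^\circ}=-\psi_{g^\circ,g}$. We claim that, pointwise in $\mathbf x$,
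$$\{F(g^\circ\wedge0)-\tau\}(-\psi)\le f_1e|\psi|,\qquad\{F(g\wedge0)-\tau\}\psi\ge\tfrac34f_0\psi^2-Ke^2.\tag{14}$$
If $g^\circ<0$, the first inequality follows from [A1]. If $g^\circ\ge0$, then $-\psi\ge0$ and $F(0)-\tau\le F(g^\circ)-\tau\le f_1e$.

For the second, let $\psi_0=\psi_{g,Q}$, so that $|\psi-\psi_0|\le e$. Treating $Q\le0$ and $Q>0$ separately, [A1] gives $\{F(g\wedge0)-\tau\}\psi_0\ge f_0\psi_0^2$. If $\psi\ne\psi_0$, then $Q<0$ or $g^\circ<0$. In either case $Q_+\le e$, so $|F(g\wedge0)-\tau|\le f_1(|\psi_0|+e)$. The left side is therefore at least $f_0\psi_0^2-f_1(|\psi_0|+e)e$, which proves the claim.

Define
$$U_1=\{I(g^\circ)-\tau\}(-\psi)-\tfrac38f_0\psi^2,\qquad U_2=\{I(g)-\tau\}\psi-\tfrac58f_0\psi^2.$$
By (2) and (14),
$$EU_1\le K\gamma_n^2-\tfrac18f_0E\psi^2,\qquad EU_2\ge\tfrac18f_0E\psi^2-K\gamma_n^2.$$
Also $|U_1|,|U_2|\le K|\psi|\le K$. Apply Bernstein's inequality and a union bound over $g$, using [F1]. With the stated probability, all the sample means differ from their expectations by at most $f_0E\psi^2/16+K\gamma_n^2$.

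Replacing $I$ by $\hat I$ changes a summand by at most $\zeta_n|\psi|\le f_0\psi^2/8+2\zeta_n^2/f_0$. Hence, for all $g\in\mathcal N$,
$$M_n(g^\circ,g)\le K(\gamma_n^2+\zeta_n^2),\qquad M_n(g,g^\circ)\ge\tfrac1{16}f_0E\psi^2_{g,g^\circ}-K(\gamma_n^2+\zeta_n^2).$$
By (3), $M_n(\hat Q,g^\circ)\le\max_gM_n(g^\circ,g)$. The lemma follows, since $|\psi_{\hat Q,Q}|\le|\psi_{\hat Q,g^\circ}|+e$. ∎

**Proof of Theorem 4.3.** Fix a sample in the event of Lemma 6.1, and put $\omega^2=\gamma_n^2+\zeta_n^2$. The conclusion of that lemma also holds with $\Pi$ in place of $P_{\mathbf X}$. In Steps 1–4, $\mathbf X$ has law $\Pi$ and $S=\{Q\le-w/2\}$.

We first construct a swap copy and sets $H_j^0\supset H_j(w)$ with three properties.

- (P1) On $H_j^0\times H_j^0$, $P(\mathbf X,\mathbf X'\in S\mid X_j,X_j')\ge cw^K$.
- (P2) On the same set, the density of $(X_j,X_j')$ is at least $cw^K$.
- (P3) $\operatorname{Var}\sum_j\phi_j(X_j,X_j')\le K\sum_jE\phi_j^2$ for all bounded $\phi_j$.

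*Step 1: design (a).* Take an independent copy, and let
$$H_j^0=\{t:\Pi(S\mid X_j=t)\ge w/\Lambda^2\}.$$
Conditional design densities are at most $\Lambda^2$, so $H_j^0\supset H_j(w)$. Independence gives (P1)–(P3).

*Step 2: design (b).* Let $H_j^0=H_j(w)$ and $\lambda=1/(2\Lambda)$. Take
$$\mathbf Z=\mathbf Z^0+\sqrt\lambda\,\boldsymbol\xi,\qquad\mathbf Z'=\mathbf Z^0+\sqrt\lambda\,\boldsymbol\xi',$$
where $\mathbf Z^0\sim N(0,\Sigma-\lambda I)$ and $\boldsymbol\xi,\boldsymbol\xi'\sim N(0,I)$ are independent. Then $X_j'=\Phi(Z_j')$ defines a swap copy. The pairs $(Z_j,Z_j')$ are independent given $\mathbf Z^0$. Conditioning on $\mathbf Z^0$ and applying [F2] to it gives (P3).

If $\Phi(a),\Phi(a')\in H_j(w)$, then $a^2,a'^2\le2\log(1/w)$. The formula for the Gaussian copula density with correlation $1-\lambda$ now gives (P2).

The covariance of $(\mathbf Z,\mathbf Z')$ has spectrum in $[\lambda,2\Lambda]$. The same is true of the covariance of $(\mathbf Z_{-j},\mathbf Z'_{-j})$ given $(Z_j,Z_j')=(a,a')$. That covariance does not depend on $(a,a')$, and the conditional mean is $K$-Lipschitz in $(a,a')$.

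Let $\chi(a,a')=P(\mathbf X\in S\mid Z_j=a,Z_j'=a')$. Its average over $Z_j'$ given $Z_j=a$ is at least $w$. By the Gaussian tail bound, some $a''$ with $|a''|\le|a|+\{2\log(4/w)\}^{1/2}$ has $\chi(a,a'')\ge w/2$.

Two Gaussian laws with equal covariance, at Mahalanobis distance $D$, satisfy $P_0(B)^2\le e^{D^2}P_1(B)$ by Cauchy–Schwarz. Moving from $a''$ to $a'$ gives $D^2\le K\log(4/w)$, so $\chi(a,a')\ge cw^K$. By symmetry the same bound holds for $\{\mathbf X'\in S\}$. The spectral bounds imply that the conditional canonical correlations are at most $1-\lambda/(2\Lambda)$. Now [F3] gives (P1).

*Step 3: proof of (i).* Take $g=\hat Q-Q$, and put
$$V=\sum_jD_j^2\,1\{X_j,X_j'\in H_j^0\},\qquad\nu=EV,\qquad\mathcal S=\{\mathbf X,\mathbf X'\in S\}.$$
By (P1), $E1_{\mathcal S}V\ge cw^K\nu$. By (P3) and $|D_j|\le4L$, we have $EV^2\le\nu^2+K\nu$. Inequality (6) with $b=1$ gives $E1_{\mathcal S}\min(V,w^2/4)\le K\omega^2$. Therefore
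$$(cw^K\nu)^2\le E\frac{1_{\mathcal S}V}{1+V}\cdot E(V+V^2)\le Kw^{-2}\omega^2\,\nu(1+\nu).$$
It follows that
$$\min(\nu,1)\le Kw^{-K}\omega^2.\tag{15}$$
By (P2), $\mathcal L(w)\le Kw^{-K}\nu$, which proves (8).

*Step 4: proof of (ii).* We may assume that $H(w)$ is nonempty. We may also assume $\nu\le1$, since otherwise (15) makes the claim trivial.

The set $H_j^0$ contains every $t'$ with $|Q_j(t')-Q_j(t)|\le w/2$ for some $t\in H_j(w)$. Hence $|H_j^0|\ge cw^K$, by [A3]. Let $H^0=\prod_jH_j^0$, and let $\bar g$ be the mean of $g$ on $H^0$. Since $\nu=2\sum_j|H_j^0|^2\operatorname{Var}(\Delta_j\mid H_j^0)$,
$$\int_{H^0}(g-\bar g)^2=|H^0|\sum_j\operatorname{Var}(\Delta_j\mid H_j^0)\le Kw^{-K}\nu.\tag{16}$$

Fix $x_1\in H_1^0$. The events $S$ and $\{X_l\in H_l^0\text{ for all }l\ge2\}$ are both decreasing in the independent variables $Q_l(X_l)$. Applying [F4] and integrating over $x_1$ gives $|S\cap H^0|\ge w|H^0|/\Lambda^2$. Thus
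$$\frac w{\Lambda^2}|H^0|\min(\bar g^2,1)\le2\int_S\min(g^2,1)+2\int_{H^0}(g-\bar g)^2.\tag{17}$$
On $S$ we have $\min(g^2,1)\le4w^{-2}\min\{(\hat Q\wedge0-Q\wedge0)^2,1\}$. Lemma 6.1 and (15)–(17) now give both claims.

*Step 5: proof of (iii).* Take $\mu=-k(L+2)$ and mean-zero components, so that $Q\le-2$ everywhere. Censoring cannot increase Kullback–Leibler divergence. Two such models therefore have divergence at most $n\|Q-Q'\|_2^2/2$, and the loss between them is $2\|Q-Q'\|_2^2$. We apply Fano's lemma (Tsybakov, 2009, Theorem 2.5) to two families, as in Raskutti, Wainwright and Yu (2012).

For the first, place $M=8\lceil n^{1/(2s+1)}\rceil$ disjoint mean-zero bumps of height $cM^{-s}$ in each of $k$ coordinates. Switch them on and off by a Varshamov–Gilbert code. The log-cardinality is of order $kM$, and squared distances are of order $c^2kM^{-2s}$.

The second is needed only if $p\ge8k$. It consists of the functions
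$$\mu+c\{\log(ep/k)/n\}^{1/2}\sum_{j\in J}(x_j-1/2).$$
Here $J$ runs over a family of $k$-sets with pairwise symmetric differences at least $k/2$ and log-cardinality of order $k\log(ep/k)$.

For small $c$, the two families satisfy [A3] and yield the two terms of $\gamma_n^2$. ∎

**Sign tests.** From here on we work in the setting of Theorem 4.4. Split the sample into three parts, and compute $\hat G$ separately in each. We write $n$ for the size of a part, which affects only constants.

Fix a coordinate $j$, an offset $V(\mathbf x_{-j})$, and at most $n$ *sections* $E\subset[0,1]^{p-1}$, all independent of the part in use. A *box* is a set
$$B=J\times E=\{\mathbf x:x_j\in J,\ \mathbf x_{-j}\in E\}$$
with $n|B|\ge\log n$, where $J\subset[0,1]$ is a closed interval with endpoints in $n^{-1}\mathbb Z$. Put $\delta_B=r_n+\{\log n/(n|B|)\}^{1/2}$.

Let $\hat I_i^*(t)$ equal $\hat I_i(t)$ for $t\le0$ and $1/g_0$ for $t>0$, and define $I_i^*$ likewise. Let $\mathcal U=\mathrm{H\ddot ol}(s,L)+\mathbb R$. We *accept* $u\in\mathcal U$ if $g=u(x_j)+V(\mathbf x_{-j})$ satisfies, for every box,
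$$\sum_{\mathbf X_i\in B}\{\hat I_i(g(\mathbf X_i))-\tau\}\le\Gamma n|B|\delta_B,\qquad\sum_{\mathbf X_i\in B}\{\tau-\hat I_i^*(g(\mathbf X_i))\}\le\Gamma n|B|\delta_B.\tag{18}$$

**Lemma 6.2.** *Suppose $u^\circ\in\mathcal U$ and $g^\circ=u^\circ+V$ satisfy $\int_B|g^\circ-Q|\le Kr_n|B|$ for every box. There are constants $\Gamma,\Gamma'$ such that, on $\{\zeta_n\le r_n\}$ and outside an event of probability $1/n$, the following hold.*

*(i) The function $u^\circ$ is accepted.*

*(ii) Let $u$ be accepted, and let $B=J\times E$ be a box with $D=\Gamma'\delta_B\le1$. If $Q\le-D$ and $g^\circ\le0$ on $B$, then $|u-u^\circ|\le D$ at some point of $J$.*

**Proof.** There are at most $Kn^3$ boxes. For each, apply Bernstein's inequality to the number of points in $B$, and to the sums in (18) with true weights at $g^\circ$ and $g^\circ\pm D$. Outside an event of probability $1/n$, each count is at most $Kn|B|$, and each sum is within $Kn|B|\delta_B$ of its mean. This $K$ does not depend on $\Gamma'$. Estimated weights add at most $Kn|B|r_n$.

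Since $E\{I(t)\mid\mathbf X\}\le F(t|\mathbf X)\le E\{I^*(t)\mid\mathbf X\}$, both means at $g^\circ$ are at most $nf_1\Lambda\int_B|g^\circ-Q|$. This gives (i) for large $\Gamma$.

If the conclusion of (ii) fails, continuity gives $u>u^\circ+D$ throughout $J$, or $u<u^\circ-D$ throughout $J$. Both $\hat I_i$ and $\hat I_i^*$ are nondecreasing. In the first case, the first sum in (18) is therefore at least its value at $g^\circ+D$. In the second case, the second sum is at least its value at $g^\circ-D$.

On $B$ we have $Q+D\le0$ and $g^\circ-D\le0$. By [A1], both $F((g^\circ+D)\wedge0)-\tau$ and $\tau-F(g^\circ-D)$ are at least $f_0D-f_1|g^\circ-Q|$. The relevant mean is thus at least $n|B|(f_0D/\Lambda-Kr_n)$. For large $\Gamma'$ this contradicts (18). ∎

We use part (ii) through the following consequence.

**[F6]** Let $(\log n/n)^{1/(2s+1)}\le h=o(1)$. Let $J$ be an interval of length at least $ch$, all of whose points are within $2h$ of $t$. Let $E$ be a section with $nh^{2s+1}|E|\ge c\log n$. Suppose $Q\le-ch$ and $g^\circ\le0$ on $J\times E$. Then, for large $n$, every accepted $u$ satisfies $|u(t)-u^\circ(t)|\le Kh^s$.

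To see this, choose $\ell+1$ grid subintervals of $J$ whose lengths and mutual gaps are at least $c'h$. They define boxes with $\delta_B\le Kh^s=o(h)$, so (ii) applies to each. The degree-$\ell$ Taylor polynomial of $u-u^\circ$ at $t$ is then bounded by $Kh^s$ at $\ell+1$ points that are $c'h$ apart. Lagrange interpolation bounds its value at $t$.

**Proof of Theorem 4.4.** We work on the events of Lemmas 6.1 and 6.2. If a step cannot be carried out, set $\mathcal I\equiv\mathbb R$.

*Step 1: locating the low region of $Q$.* Compute $\hat Q$ from the first part. The function $\hat Q\wedge0-Q\wedge0$ is $K$-Lipschitz. By Lemma 6.1, its supremum norm is at most $\eta/64$ for large $n$. The same bound then holds for $\hat q_j\wedge0-q_j\wedge0$, where $\hat q_j$ are the profiles of $\hat Q$.

Put $U_j=\{\hat q_j\le-\eta/2\}$ and $U=\prod_jU_j$. Let $\Omega=\prod_j\Omega_j\subset[0,1]^p$ be a cube of side $b=\eta/(16pL)$ containing a minimizer of $\hat Q$. Both $Q$ and $\hat Q$ vary by at most $\eta/16$ on $\Omega$. Hence both are at most $m+\eta/8$ there. It follows that:

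- $\Omega\subset U$, and $\int_\Omega(\hat Q-Q)^2\le Kr_n^2$;
- $R_j\le\eta/8$ on $\Omega_{-j}$, so $Q\le-\eta/4$ whenever $x_j$ is within $b$ of $U_j$ and $\mathbf x_{-j}\in\Omega_{-j}$;
- $U_l\supset\{q_l\le m+\eta/4\}$, so $U$ contains the minimizers of $Q$ and $U_{-j}\supset\{R_j\le\eta/4\}$.

*Step 2: uniform estimation on $U$.* Use the second part. For each $j$, take the single section $\Omega_{-j}$, and let $V$ be the average of $\hat Q$ over $x_j\in\Omega_j$. Let $u^\circ$ be $q_j$ minus its average on $\Omega_j$.

Then $g^\circ-Q$ is the average of $\hat Q-Q$ over $x_j\in\Omega_j$. On $\Omega_{-j}$ it has mean absolute value at most $Kr_n$ and supremum norm at most $\eta/64$. So Lemma 6.2 applies. Choose any accepted $u_j$. By [F6] with $h=(\log n/n)^{1/(2s+1)}$, we have $|u_j-u^\circ|\le Kr_n$ on $U_j$.

Let $\tilde Q=\sum_ju_j+\text{const}$, with the constant chosen so that $\int_\Omega\tilde Q=\int_\Omega\hat Q$. Then $\sup_U|\tilde Q-Q|\le Kr_n$. Put
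$$\tilde m=\min_U\tilde Q,\qquad V_j=\sum_{l\ne j}\Big(u_l-\min_{U_l}u_l\Big).$$
These satisfy
$$|\tilde m-m|\le K_1r_n,\qquad\sup_{U_{-j}}|V_j-R_j|\le K_1r_n.\tag{19}$$

*Step 3: the band.* Use the third part, with offset $V_j$ and sections
$$E_z=\{\mathbf x_{-j}\in U_{-j}:V_j\le z\},\qquad z=1/n,2/n,\dots,1.$$
By (4) and (19), Lemma 6.2 applies with $u^\circ=q_j$. Let $\mathcal I_j(t)$ be the smallest closed interval containing $u(t)$ for all accepted $u$. Define
$$\mathcal I(\mathbf x)=\sum_j\mathcal I_j(x_j)-(p-1)\,[\tilde m-K_1r_n,\ \tilde m+K_1r_n].$$
Each $q_j$ is accepted, so (4) gives (i).

*Step 4: its length.* Let $y=-q_j(t)\ge0$ and $h=h_j(t;n/\log n)$. Since $R_j$ is Lipschitz with minimum zero, $c\min(z,1)^{p-1}\le W_j(z)\le1$. Hence $h=o(1)$ and $r_n\le h^s=o(h)$, uniformly in $t$.

Some $t'$ within $h$ of $t$ has $q_j(t')\le-c_0(y+h)/2$: take $t'=t$ if $y\ge h$, and use [A5](b) otherwise. So $q_j\le-c_0(y+h)/4$ on an interval $J\ni t'$ of length $c_0h/(4L)$.

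As $y$ is bounded, we can choose a grid value $z$ with
$$c(y+h)\le z\le\min\{\eta/4,\ c_0(y+h)/16\}.$$
By (19), $\{R_j\le z/2\}\subset E_z\subset\{R_j\le2z\}$ for large $n$. On $J\times E_z$ we therefore have $Q\le-c_0h/8$ and $g^\circ\le0$. By [A5](a), $|E_z|\ge cW_j(y+h)$, so (9) gives $nh^{2s+1}|E_z|\ge c\log n$. Now [F6] yields $|\mathcal I_j(t)|\le Kh^s$, which proves (ii).

*Step 5: the lower bound.* Let $j$ attain the maximum in (9). Put $y=-q_j(x_j)$ and $h=h_j(x_j;n)/2$, so that $nh^{2s+1}W_j(y+h)<1$. Let $\phi$ be smooth and supported in $[-1,1]$, with $0\le\phi\le\phi(0)=1$. Obtain $Q'$ by adding
$$u(t)=-c_1h^s\phi((t-x_j)/h)$$
to $Q_j$. For small $c_1\le1/2$, [A3] still holds.

Where $Q\le h$, replace $Y^*$ by $Y^*+u$. Where $Q>h$, apply [F5] with $\theta=1+u/Q\in[1/2,1]$. The new model has quantile function $Q'$ and satisfies [A1].

The conditional laws of the observations differ only where $|X_j-x_j|\le h$ and $Q(\mathbf X)\le h$. At such points $R_j\le y+(1+L)h$. By [A5](a), the Kullback–Leibler divergence between the two sample laws is at most
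$$n\Lambda\cdot2h\,W_j(y+(1+L)h)\cdot c_1^2h^{2s}/2\le Kc_1^2 .$$
Pinsker's inequality gives (iii) for small $c_1$. ∎
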